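# Minimal-Change Enumeration of Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wienöbst, Luttermann, Bannach and Liśkiewicz (2023) showed that every Markov equivalence class (MEC) can be listed such that successive DAGs differ in at most three edges, and they gave a class for which three is necessary. We ask how many edge changes a *given* class requires. We prove that three are needed only if the undirected edges of the CPDAG form a single tree, and that the classes needing three can be recognized in linear time. Outside the tree case, two changes suffice, even with prescribed first and last DAG. This follows from an exact formula for the connectivity of the edge-reversal graph. In contrast, deciding whether one change suffices is NP-hard, already for classes of quadratic size. To show this, we prove that Hamiltonicity of the Cartesian product of two trees is NP-complete.

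## 1 Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Many analyses therefore run through all members of an equivalence class, which is given by its completed partially directed acyclic graph (CPDAG). The order matters: if successive DAGs differ in few edges, then few parent sets change, and quantities computed from parent sets are cheap to update.

Call an ordering of a class a *$k$-listing* if successive DAGs have structural Hamming distance (SHD) at most $k$. The *step size* $s(G)$ of a CPDAG $G$ is the least $k\ge1$ for which its class has a $k$-listing. Wienöbst et al. (2023) proved $s(G)\le 3$ and exhibited a tree on eleven vertices with $s(G)=3$. This settles the worst case. It does not tell whether the example is typical, or whether the best order for a given class can be found. These questions are the subject of this paper.

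Both concern the *flip graph* $\mathcal F(G)$, whose nodes are the DAGs of the class and whose edges join DAGs with SHD one. Chickering (1995) showed that it is connected. Bernstein and Tetali (2017) studied the random walk on it, related it to products of permutohedra, and gave its minimum degree. If v-structures are disregarded, the acyclic orientations of a chordal graph can always be listed by single reversals (Savage, Squire, and West 1993). Finding such listings is NP-hard for many kinds of objects when the input is an *arbitrary* set of them (Merino, Namrata, and Williams 2024), but an MEC cannot be chosen that freely.

Our first contribution is to determine all classes with step size three. We compute the vertex connectivity of every flip graph and deduce that $s(G)\le2$ unless the undirected edges of $G$ form one tree. In particular, every class with more DAGs than variables has a 2-listing.

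Our main contribution is that deciding $s(G)=1$ is NP-hard, even if $G$ consists of two trees. The flip graph is then their Cartesian product. Hamiltonicity has been studied for the product of a tree with a cycle (Batagelj and Pisanski 1982) and with a path (Kao and Weng 2020; Hrastnik Ladinek, Paj Erker, and Špacapan 2026). To our knowledge, its complexity for two trees was not known.

## 2 Preliminaries

We write $n$ for the number of vertices of a CPDAG $G$ and $[G]$ for its class. The SHD of two members is the number of edges they orient differently. An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which every parent set $Pa(x)$ is a clique. Let $Fa(x)=Pa(x)\cup\{x\}$. An edge $x\to y$ is *covered* if $Pa(y)=Fa(x)$.

**Fact 1** (Andersson, Madigan, and Perlman 1997). *The undirected edges of a CPDAG $G$ form a chordal graph. The members of $[G]$ are obtained by replacing this graph by each of its AMOs.*

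Deleting the directed edges of $G$ therefore does not change the flip graph, and we assume from now on that $G$ is an undirected chordal graph. Every such graph is a CPDAG.

**Fact 2** (Chickering 1995). *Reversing an edge of a DAG gives a Markov equivalent DAG iff the edge is covered. The flip graph of every MEC is connected.*

The *Cartesian product* $H_1\square H_2$ has vertex set $V(H_1)\times V(H_2)$. Two pairs are adjacent if they agree in one coordinate and are adjacent in the other. The flip graph of a disjoint union is the product of the flip graphs.

An AMO of a tree $T$ directs all edges away from a source, and the SHD of two AMOs is the distance between their sources. Hence $\mathcal F(T)\cong T$.

The *square* of a graph joins all vertices at distance at most two.

**Fact 3** (Chartrand et al. 1974, extending Fleischner 1974). *In the square of a 2-connected graph, any two vertices are joined by a Hamiltonian path.*

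**Fact 4** (Radoszewski and Rytter 2011). *The trees whose square has a Hamiltonian path, called horsetails, can be recognized in linear time.*

The two sides of a bipartite graph are called its *colors*.

**Fact 5** (Itai, Papadimitriou, and Szwarcfiter 1982). *In the product of two paths, each with an even number of at least four vertices, any two vertices of different colors are joined by a Hamiltonian path.*

**Fact 6** (Papadimitriou and Vazirani 1984). *The Hamiltonian cycle problem is NP-complete for finite subgraphs of the grid $\mathbb Z^2$ with maximum degree three.*

## 3 Enumerating with Distance Two

Let $d(G)$ be $n$ minus the number of maximal cliques of $G$, where an isolated vertex counts as a maximal clique. Bernstein and Tetali (2017) identified this number as the minimum degree of $\mathcal F(G)$. We show that it is also the connectivity.

**Lemma 1.** *In every AMO of $G$, each vertex is the head of at most one covered edge, and exactly $d(G)$ vertices are tails of covered edges.*

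*Proof.* If $x\to y$ and $x'\to y$ were both covered, then $x$ and $x'$ would be parents of each other.

Every maximal clique equals $Fa(x)$ for exactly one $x$, namely its last vertex in a topological order. It thus suffices to show that $x$ is the tail of a covered edge iff the clique $Fa(x)$ is not maximal. If $x\to y$ is covered, then $Fa(x)\subsetneq Fa(y)$.

Conversely, let $y$ be the first vertex outside $Fa(x)$ that is adjacent to all of $Fa(x)$. Then $x\to y$, and acyclicity gives $Fa(x)\subseteq Pa(y)$. A further parent of $y$ would be adjacent to all of $Fa(x)$ and precede $y$. Hence $x\to y$ is covered. ∎

**Theorem 1.** *If $d=d(G)\ge1$, then the vertex connectivity of $\mathcal F(G)$ is exactly $d$.*

*Proof.* A *selection* at an AMO $D$ consists of one covered edge for each of the $d$ tails. By Lemma 1, it forms vertex-disjoint directed paths. On such a path $x_1\to\dots\to x_r$ we have
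$$Pa(x_i)=Pa(x_1)\cup\{x_1,\dots,x_{i-1}\}.$$
Reversing $x_i\to x_{i+1}$ gives the same situation with these two vertices exchanged, and it changes no other parent set. So the paths can be reordered arbitrarily and independently.

We call the resulting subgraph of $\mathcal F(G)$ a *chamber*. It is the graph of a $d$-dimensional polytope, a product of permutohedra, and hence $d$-connected (Balinski 1961). At each of its nodes, the reordered paths are a selection that generates the same chamber.

Delete fewer than $d$ nodes from $\mathcal F(G)$. The remainder of each chamber is non-empty and connected. If two selections at $D$ differ in one edge, their $d-1$ common edges generate at least $2^{d-1}\ge d$ nodes lying in both chambers, so the two remainders meet. Consequently, the remainders of all chambers containing $D$ lie in one component, whether or not $D$ was deleted. As $\mathcal F(G)$ is connected and each of its edges lies in a chamber, there is only one component.

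For the upper bound, fix an AMO $D_0$ and let $D$ have maximum SHD from it. Suppose that $x\to y$ and $x\to y'$ are both covered in $D$. Then $y$ and $y'$ have the same parents and are non-adjacent. Since $D_0$ has no v-structure, it contains one of the two edges, and reversing this edge in $D$ increases the SHD. This contradiction shows that $D$ has degree $d$. ∎

**Theorem 2.** *Let $G$ be a CPDAG with at least one undirected edge.*

1. *If the undirected edges do not form a single tree, then any two distinct members of $[G]$ are the first and last DAG of a 2-listing.*
2. *If they form a tree $T$, then $s(G)=1$ if $T$ is a path, $s(G)=2$ if $T$ is any other horsetail, and $s(G)=3$ otherwise.*

*In particular, $s(G)=3$ can be decided in linear time and implies $|[G]|\le n$.*

*Proof.* The value $d$ is additive over components. It is zero for an isolated vertex and one for any other tree. Every remaining component contains a triangle $x,y,z$. A maximum cardinality search may visit these vertices first, and it yields an AMO (Tarjan and Yannakakis 1984). In this AMO, $x\to y$ and $y\to z$ are covered, so the component has $d\ge2$ by Lemma 1.

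In item 1 we therefore have $d(G)\ge2$, and the claim follows from Theorem 1 and Fact 3. In item 2, the 1-listings and 2-listings are the Hamiltonian paths of $T$ and of its square, and a 3-listing exists by Wienöbst et al. (2023). Fact 4 gives the running time. ∎

A 2-listing in item 1 can be computed in total time $|[G]|\cdot n^{O(1)}$. One builds the flip graph and applies the linear-time algorithm of Alstrup et al. (2018) for a Hamiltonian cycle in the square of a 2-connected graph. Both theorems also hold for interventional essential graphs, because Fact 1 does (Hauser and Bühlmann 2012).

## 4 Enumerating with Distance One

It remains to separate step size one from step size two. The key is the following result.

**Theorem 3.** *Given two trees $T_1$ and $T_2$, it is NP-complete to decide whether $T_1\square T_2$ has a Hamiltonian path. The same holds for Hamiltonian cycles.*

The difficulty is that a product repeats every feature of one tree along all of the other, so a gadget cannot be put at a chosen position. We instead let the product consist of a $p\times p$ array of similar cells. In each cell, many rectangular grids compete for the vertices through which they can be entered, and we prescribe the surplus of such vertices separately for every cell. Controlling a matrix through nearly tight row and column sums is an idea known from discrete tomography (Chrobak and Dürr 2001).

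### The Construction

Take an instance of Fact 6. We may assume that it is connected, has minimum degree at least two, and has equally many vertices of both colors. Its lexicographically smallest vertex $(i,j)$ has degree two, so every Hamiltonian cycle uses the edge from $(i,j)$ to $(i,j+1)$. Delete this edge, and attach new leaves $(i-1,j)$ and $(i-1,j+1)$ to its two ends. We call these leaves *terminals*.

The resulting graph $\Gamma_0$ has maximum degree at most three. It has a Hamiltonian path iff the instance has a Hamiltonian cycle. Its color classes $U$ and $W$ have equal size and contain one terminal each. Put
$$\mu(x)=\begin{cases}0&x\text{ is a terminal},\\ 1&x\in U\text{ is not a terminal},\\ \deg(x)-1&x\in W\text{ is not a terminal}.\end{cases}$$
Then
$$\sum_x\mu(x)=(|U|-1)+(|E(\Gamma_0)|-|W|)=|E(\Gamma_0)|-1.\tag{1}$$

Let $\Gamma$ consist of three disjoint translates of $\Gamma_0$ inside $\{1,\dots,p/2\}^2$, where $p$ is even and linear in the size of $\Gamma_0$. The *cells* are the elements of $\{1,\dots,p\}^2$, with grid adjacency. We identify a vertex $x$ of $\Gamma$ with the cell $2x$ and an edge $xy$ with the cell $x+y$. All other cells are *free*. Every cell with two odd coordinates is free, and two adjacent non-free cells are always a vertex and an incident edge.

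Let $q=200p$. Choose a permutation $k_1,\dots,k_p$ of $1,\dots,p$ with $k_i<k_{i'}$ whenever $i$ is odd and $i'$ is even. For a cell $z=(i,j)$, put $\lambda_i=k_iq/2$ and $a_z=k_iq+1$, and define its *surplus*
$$\sigma(z)=\begin{cases}1&z\text{ is an edge},\\ \sum_{e\ni z}(a_e-4)-\mu(z)&z\text{ is a vertex},\\ 6a_z+1&z\text{ is free}.\end{cases}$$
Let $c_z\in\{a_z,a_z+1\}$ have the parity of $\sigma(z)$. Thus $c_z=a_z$ for edges and free cells.

The tree $T_1$ has *hubs* $s_1,\dots,s_p$, and $T_2$ has hubs $t_1,\dots,t_p$. Successive hubs are joined through a path of four further vertices, called a *spine segment*. Pendant paths, called *legs*, are attached to the hubs. The size of a leg is its number of vertices, not counting the hub.

- Every hub gets four *long* legs of size $2pq$.
- The hub $s_i$ also gets $k_iq+1$ *short* legs of size $\lambda_i$.
- The hub $t_j$ also gets $p$ *batches* of legs, as in the following lemma.

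**Lemma 2.** *The batches can be computed in polynomial time such that:*

1. *Every leg in batch $k$ has an even size between $(k-\frac34)q$ and $(k-\frac14)q$.*
2. *For every cell $z=(i,j)$, the batches $1,\dots,k_i$ at $t_j$ together contain $c_z$ legs, of total size $a_zc_z+\sigma(z)-a_z\lambda_i$.*

The calculation is given in the appendix. Both trees have $O(p^5)$ vertices.

### The Structure of the Product

Let $H=T_1\square T_2$, and call legs and spine segments *segments*. Every segment has an even size of at least four. For hubs $s,t$ and segments $A,B$, the vertices of $H$ split into

- *points* $(s,t)$,
- *strips* $A\times\{t\}$ and $\{s\}\times B$, and
- *rectangles* $A\times B$.

Every edge between two different parts joins a strip to a rectangle or a point. Each vertex of a strip has one neighbor in each adjacent rectangle. A point is adjacent to one end of each adjacent strip. We write $|b|$ for the number of vertices of a strip $b$.

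The cell $z=(i,j)$ has a *row strip* $L\times\{t_j\}$ for each leg $L$ at $s_i$, and a *column strip* $\{s_i\}\times M$ for each leg $M$ at $t_j$. Such a strip is *inner* if $L$ is short or $M$ lies in the batches $1,\dots,k_i$, respectively. Otherwise it is *outer*. The set $I_z$ of inner strips consists of $a_z$ row strips and $c_z$ column strips, and Lemma 2 gives
$$\sum_{b\in I_z}|b|=a_zc_z+\sigma(z).\tag{2}$$
The remaining strips are *spine strips*. There is one, of size four, between any two adjacent cells.

There are three kinds of rectangles.

- A *cell rectangle* is a product of two legs. It is adjacent to one row strip and one column strip of the same cell. Viewed as edges, these rectangles form a complete bipartite graph on the strips of the cell.
- A *side rectangle* is a product of a leg and a spine segment. It lies between two adjacent cells and is adjacent to their spine strip and to one strip of each cell. It is *inner* if the latter two strips are both inner.
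- A *face rectangle* is a product of two spine segments. It is adjacent to the four spine strips of a $2\times2$ square of cells. One of these four cells is free.

Between any two adjacent cells there are at least $q$ inner side rectangles. **Between a vertex $x$ and an incident edge $e$ there are exactly $a_e$.** Indeed, if $x$ and $e$ have the same first coordinate, these rectangles correspond to the $a_e$ short legs. Otherwise the first coordinate of $e$ is odd and that of $x$ is even. By the choice of the $k_i$, they then correspond to the $c_e=a_e$ legs that give inner column strips of $e$.

### From the Product to the Grid Graph

This direction is a toughness count in the sense of Chvátal (1973).

**Lemma 3.** *If $H$ has a Hamiltonian path $R$, then $\Gamma_0$ has a Hamiltonian path.*

*Proof.* A set $X$ of strips *encloses* a rectangle if it contains all strips adjacent to it. Let $\overline X$ be the union of the strips in $X$ and the rectangles they enclose. Let $\operatorname{slack}(X)$ be $\sum_{b\in X}|b|$ minus the number of enclosed rectangles.

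Suppose that $\overline X$ contains no end of $R$. Then $R$ has at least two edges from each enclosed rectangle to strips in $X$. Every edge leaving $\overline X$ also starts in such a strip, and the vertices of these strips have total degree $2\sum_{b\in X}|b|$ in $R$. So at most $2\operatorname{slack}(X)$ edges of $R$ leave $\overline X$. If the slack is one, $R$ therefore meets $\overline X$ in a single subpath.

For a copy of $\Gamma_0$, let $Z$ consist of the inner strips of its vertex and edge cells and of the spine strips between these cells. It encloses $a_zc_z$ cell rectangles for each of these cells $z$, and $a_e$ side rectangles for each incident pair $x\in e$. It encloses no face rectangle. By (2) and (1),
$$\operatorname{slack}(Z)=\sum_z\sigma(z)-\sum_{x\in e}(a_e-4)=|E(\Gamma_0)|-\sum_x\mu(x)=1.$$
The sets $\overline Z$ of the three copies are disjoint, so we can fix a copy for which $\overline Z$ contains no end of $R$. Then $R$ meets $\overline Z$ in a single subpath $Q$. For each edge $e$ of the copy, $\operatorname{slack}(I_e)=\sigma(e)=1$, so $Q$ meets $\overline{I_e}$ in a single subpath.

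Partition $\overline Z$ into regions. The region of an edge $e$ is $\overline{I_e}$. The region of a vertex $x$ is $\overline{I_x}$ together with the spine strips and inner side rectangles between $x$ and its edges. Two regions are adjacent only if they belong to a vertex and an incident edge.

The path $Q$ visits every vertex region, and it visits every edge region exactly once. In its sequence of regions, discard an edge at either end and shorten each passage $x,e,x$ to $x$. This leaves a walk through all vertices of $\Gamma_0$ that repeats no edge. The terminals have degree one and must be its ends. Any other vertex would need four edges to be visited twice. So the walk is a Hamiltonian path. ∎

### From the Grid Graph to the Product

We describe a cycle by saying where each part is entered and left. Give every rectangle and every point two *pins*, each to be placed on an adjacent strip. The rectangle or point is a *link* if its pins lie on different strips, and a *loop* otherwise. The links are the edges of a multigraph on the strips.

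**Lemma 4.** *Suppose the pins are placed such that:*

1. *Every strip $b$ carries at most $2|b|$ pins, and at most $|b|$ of them belong to links.*
2. *All points are links, and no strip carries pins of two points.*
3. *Some closed walk visits every strip, uses every link exactly once, and meets the points in alternating colors.*

*Then $H$ has a Hamiltonian cycle.*

*Proof.* If the walk visits a strip $b$ exactly $r$ times, then $2r\le|b|$. Cut $b$ into $r$ subpaths of even size, one for each visit. A visit directly before or after a point receives the subpath containing the neighbor of that point.

Direct each subpath so that its first vertex differs in color from the most recent point of the walk. Its last vertex then has the color of that point, and thus differs in color from the next point. Hence a subpath directly after a point starts at the neighbor of the point, and a subpath directly before a point ends at its neighbor.

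If two successive visits are separated by a rectangle, then the last vertex of the first subpath and the first vertex of the second have different colors. So do their neighbors in the rectangle, and Fact 5 joins them through the whole rectangle. We obtain a cycle through all strips and links.

This cycle uses $|b|-r$ edges inside $b$, and by item 1 there are at most $|b|-r$ loops at $b$. For each loop, replace one of these edges by a detour through the whole rectangle, again using Fact 5. ∎

We use an observation of Jaeger (1979). Suppose a graph has edge-disjoint spanning trees $P_1$ and $P_2$. Then every vertex set of even size is the set of odd-degree vertices of some connected spanning subgraph $J$ with $P_1\subseteq J\subseteq P_1\cup P_2$, since parities can be corrected within $P_2$.

Combined with Hall's theorem, this shows that a cell can be completed whenever its surplus is respected. The proof is in the appendix.

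**Lemma 5.** *Suppose all pins are placed except those of cell rectangles between two inner strips. Let $z$ be a cell such that each strip of $I_z$ carries at most six pins, and such that the total number of pins on $I_z$ is even and at most $2\sigma(z)$. Then the missing pins of $z$ can be placed such that the new links connect $I_z$, and each $b\in I_z$ carries an even number of at most $2|b|$ pins, at most ten of which belong to links.*

**Lemma 6.** *If $\Gamma_0$ has a Hamiltonian path $P$, then $H$ has a Hamiltonian cycle.*

*Proof.* We use $P$, whose ends are the terminals, in all three copies. For each pair of adjacent cells choose an *owner*: a free cell of the pair if there is one, and the vertex cell otherwise. Place the pins as follows, always taking rectangles that are still unused.

1. *Points.* For each odd $i$ and each $j$, let $M,M'$ be the first two long legs at $t_j$, and let $A$ be the spine segment between $s_i$ and $s_{i+1}$. For $s\in\{s_i,s_{i+1}\}$, the point $(s,t_j)$ links $\{s\}\times M$ to $\{s\}\times M'$. The rectangles $A\times M$ and $A\times M'$ each link their two column strips. This gives disjoint 4-cycles of links on outer strips. The two points of such a cycle have distance five and thus different colors.

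2. *Spine strips.* For each pair of adjacent cells, two inner side rectangles link the spine strip to strips of the owner. If neither cell is free, three more become loops at the spine strip. Every face rectangle becomes a loop at an adjacent spine strip with a free owner.

3. *Edges.* Let $e=xy$ with $x\in U$ and $y\in W$. If $e$ lies on $P$, one inner side rectangle links $I_e$ to $I_x$ and one links $I_e$ to $I_y$. Otherwise, two link $I_e$ to $I_y$.

4. *Other inner side rectangles.* Each becomes a loop at its strip in the owner cell.

5. *Exits.* In each free cell $z$, two cell rectangles link $I_z$ to outer strips. In each terminal cell, one does.

6. *Outer strips.* Consider the graph on all outer strips whose edges are the cell rectangles between outer strips and the side rectangles of third and fourth long legs. Within a cell it is a $K_{4,r}$ with $r\ge4$, which has two edge-disjoint spanning trees. Adjacent cells are joined by two edges, so the whole graph also has two edge-disjoint spanning trees. As there are six terminals, the outer strips carry an even number of pins so far. By Jaeger's observation, we can choose links in this graph that connect all outer strips and leave an even number of pins on each. Every remaining rectangle adjacent to an outer strip becomes a loop at such a strip.

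Only the cell rectangles between inner strips are left, and we check the assumptions of Lemma 5. An inner strip carries at most four pins of side rectangles and at most two pins from step 5. The total number of pins on $I_z$ is as follows.

- For an edge cell, it is $2=2\sigma(z)$.
- For a free cell, it is even and at most $6\cdot2a_z\le2\sigma(z)$.
- For a vertex $x$, the inner side rectangles towards an incident edge $e$ have $2a_e$ pins, of which eight lie on the spine strip. If $x$ is not a terminal, step 3 puts altogether $2\mu(x)$ of the other pins on edge cells. If $x$ is a terminal, it puts one there, and step 5 adds one pin to $I_x$. In both cases the total is $\sum_{e\ni x}(2a_e-8)-2\mu(x)=2\sigma(x)$.

So we can apply Lemma 5 to every cell. It remains to verify the conditions of Lemma 4.

Item 1 holds for inner strips, as they have size at least $q/4\ge100$. A spine strip carries two pins of links and at most three loops. For an outer strip, it suffices that its size is at least the number of adjacent rectangles and points. This number is at most $a_z+7\le(k_i+\frac14)q$ for a column strip of $z=(i,j)$, and at most $pq+9\le2pq$ for a row strip. Item 2 holds by step 1.

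For item 3, omit the 4-cycles of step 1. All degrees in the remaining multigraph of links are even. It is also connected. The outer strips are connected, and so is each $I_z$. Free cells and terminals are linked to the outer strips, the other vertex cells are reached along $P$, each edge cell is linked to a vertex cell, and each spine strip is linked to its owner.

Take an Euler tour of this multigraph and fix a color. Insert each 4-cycle at a visit to one of its strips, in the direction that meets its point of the fixed color first. The points then alternate in color. ∎

*Proof of Theorem 3.* Both problems are in NP. If $\Gamma_0$ has a Hamiltonian path, then $H$ has a Hamiltonian cycle by Lemma 6. Otherwise $H$ does not even have a Hamiltonian path, by Lemma 3. ∎

### Consequences for Markov Equivalence

**Theorem 4.** *It is NP-hard to decide whether the class of a CPDAG can be listed by single edge reversals. For CPDAGs consisting of two undirected trees, the problem is NP-complete.*

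*Proof.* The disjoint union of $T_1$ and $T_2$ is a CPDAG with flip graph $T_1\square T_2$. Its 1-listings are the Hamiltonian paths of this graph, so Theorem 3 applies. ∎

These classes have at most $n^2/4$ members, so the problem stays hard if the class is given explicitly. It is also NP-hard to minimize the total number of reversals in a listing, because this minimum is $|[G]|-1$ iff $s(G)=1$. The hard instances have $d(G)=2$, whereas Theorem 2 solves the case $d(G)=1$.

On the positive side, a few small components guarantee step size one.

**Corollary 1.** *If at least $\max(2,\log_2n)$ undirected components of $G$ are single edges, then $s(G)=1$.*

*Proof.* The flip graph is the product of a connected graph $\mathcal F'$ and a hypercube with a Hamiltonian cycle of length at least $n$. By Lemma 1, a spanning tree of $\mathcal F'$ has maximum degree at most $n$. The product of a tree and a cycle is Hamiltonian if the maximum degree of the tree is at most the length of the cycle (Batagelj and Pisanski 1982). ∎

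For example, a random DAG with edge probability $\alpha/n$, for fixed $\alpha>0$, has linearly many isolated edges with high probability. Its class then has a 1-listing.

## 5 Conclusion

We have studied the smallest number of edge changes with which a given MEC can be enumerated. There are two findings: (i) three changes are required exactly when the undirected edges form a single tree that is not a horsetail, and (ii) for the remaining classes, choosing between one and two changes is NP-hard.

Our 2-listings are computed from the whole flip graph, and we have not addressed whether they can be generated with polynomial delay and space. It also remains to classify the step size under arbitrary background knowledge, where the chambers in the proof of Theorem 1 may be incomplete.

## Appendix: Missing Proofs

*Proof of Lemma 2.* Fix $j$. For $1\le k\le p$, let $z=(i,j)$ be the cell with $k_i=k$, and put
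$$N_k=c_z,\qquad S_k=a_zc_z+\sigma(z)-a_z\lambda_i.$$
Let $N_0=S_0=0$. Each $S_k$ is even, because $a_z$ is odd, $c_z\equiv\sigma(z)\pmod 2$, and $\lambda_i$ is even.

Batch $k$ gets $n_k=N_k-N_{k-1}$ legs of total size $S_k-S_{k-1}$, with even sizes that differ by at most two. This gives item 2. Note that $q-1\le n_k\le q+2$.

Write $c_z=kq+\eta$ with $\eta\in\{1,2\}$. Then
$$S_k-\tfrac12k^2q^2=(\eta+\tfrac12)kq+\eta+\sigma(z).$$
Since $0<\sigma(z)\le6pq+7$, this value lies between $0$ and $9pq$. So $S_k-S_{k-1}$ differs from $(k-\frac12)q^2$ by at most $9pq$, and from $n_k(k-\frac12)q$ by at most $11pq$. Every size in the batch therefore differs from $(k-\frac12)q$ by at most
$$\frac{11pq}{q-1}+2\le12p+2\le\frac q4.$$
This proves item 1. ∎

*Proof of Lemma 5.* For $z=(i,j)$, write $a=a_z$, $c=c_z$ and $\lambda=\lambda_i$. Then $a=2\lambda+1$ and $\lambda\ge200$. The row strips of $I_z$ have size $\lambda$. By Lemma 2, its column strips have sizes between $100$ and $a-5$.

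The rectangles in question are the edges of a complete bipartite graph $K=K_{a,c}$ on $I_z$. This graph has two edge-disjoint Hamiltonian paths. Indeed, label both sides of $K_{c,c}$ by the residues modulo $c$. The edges with label difference in $\{0,1\}$ and those with difference in $\{2,3\}$ form two Hamiltonian cycles. Delete one vertex if $c=a+1$, and one edge of each cycle if $c=a$.

An even number of strips of $I_z$ carry an odd number of pins. By Jaeger's observation, $K$ has a connected spanning subgraph $J$ of maximum degree at most four whose odd-degree vertices are exactly these strips. Make the edges of $J$ links. Each strip $b$ now carries an even number $\pi_b\le10$ of pins. Put
$$\kappa_b=|b|-\pi_b/2,\qquad\text{so that}\qquad |b|-5\le\kappa_b\le|b|.$$

It remains to make every edge of $K-J$ a loop at one of its two strips, with at most $\kappa_b$ loops at $b$. For $X\subseteq I_z$, let $f(X)$ be the number of edges of $K-J$ inside $X$ minus $\sum_{b\in X}\kappa_b$. By Hall's theorem, it suffices to show $f(X)\le0$ for all $X$.

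By (2) and the bound of $2\sigma(z)$ on the earlier pins,
$$\sum_{b\in I_z}\kappa_b\ge ac-|E(J)|.$$
Hence $f(I_z)\le0$. Suppose that the maximum of $f$ is positive and attained at a set $X$ with $u$ row strips and $v$ column strips. Then $u\ge1$.

If $u=a$, some column strip is missing from $X$. Adding it contributes at least $a-4$ edges and at most $a-5$ to the sum of the $\kappa_b$. This contradicts maximality.

If $u<a$, then adding a row strip does not increase $f$, so $v-4\le\lambda$. Removing a row strip does not increase $f$ either, so $v\ge\lambda-5$. Therefore
$$f(X)\le uv-u(\lambda-5)-95v\le9(2\lambda+1)-95(\lambda-5)<0,$$
which is again a contradiction. ∎
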